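\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\Pl}{P_{\mathrm{loss}}}

\begin{document}
\title{The stability region of GI/GI parallel queues under the\\ Join the $(p+1)$-th Shortest Workload policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $S$ parallel queues in which a customer takes an idle server when there is one, and otherwise joins the $(p+1)$-th shortest workload, where $1\le p<S$. Let the input be GI/GI, with integrable service times $\sigma$ and inter-arrival times $\tau>0$. Apart from the deterministic case $\sigma=S\tau$, we show that the workload vector has a stationary distribution if and only if $\Pl\,\E[\sigma]<(S-p)\E[\tau]$, where $\Pl$ is the loss probability of the loss system with $p$ servers. This proves a conjecture of Moyal, critical case included, without any assumption on supports or on higher moments. If the inequality holds and $\P[\sigma\le p\tau]>0$, the stationary regime is unique and is reached by coupling from every initial state. For stationary ergodic input we identify the threshold below which all trajectories eventually obey a common stationary bound, and above which they do not.
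\end{abstract}
{\bf keywords:} Parallel queues, Loss systems, Stochastic recursions, Stability region;\\
{\bf subject class (MSC 2020):} Primary 60K25, Secondary 60J05, 37A50.

\section{Introduction}

This paper determines the load that $S$ parallel queues can carry when customers recognize idle servers but choose badly among busy ones. Under the policy J$_{p+1}$SW, a customer goes to an idle server if possible. Otherwise it goes to the server whose workload is the $(p+1)$-th smallest, and it never changes line.

The value $p=0$ gives Join the Shortest Workload (JSW), which is equivalent to the FCFS queue with $S$ servers. Its stability condition $\E[\sigma]<S\E[\tau]$ is due to Kiefer and Wolfowitz \cite{KW}, and extends to stationary ergodic input by monotonicity \cite{Loynes,Neveu,BB}. For $p\ge1$ the workload recursion is neither monotonic nor continuous. Moyal \cite[Theorem 1]{Moyal} obtained a stationary regime for GI/GI input when $\tau$ has unbounded support and
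\begin{equation}\label{eq:old}
\E[\sigma]\,\P[Z_p>0]<(S-p)\E[\tau],\qquad \P[Z_p=0]>0.
\end{equation}
Here $Z_p$ is given by \eqref{eq:Z} below, and $\P[Z_p>0]$ is an upper bound for the loss probability $\Pl$ of a system with $p$ servers and no waiting room. He suggested that a congested system splits into such a loss system and a JSW system of $S-p$ servers fed by its overflow. He conjectured that
\begin{equation}\label{eq:new}
\E[\sigma]\,\Pl<(S-p)\E[\tau]
\end{equation}
is the exact stability condition under stronger assumptions on the input, for instance Markovian ones.

The closest later work that we know of is by Moyal and Perry \cite{MP}. With Poisson arrivals and exponential services, they study policies that rank the servers by queue length, and use the same splitting into ``front'' and ``back'' servers to bring Erlang's formula into the stability condition. They also point out the insensitivity of the overflow rate, and discuss workload-based policies. The form of the threshold in the Markovian case is therefore not new. Their analysis rests on a Markov chain with countable state space.

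\medskip

We prove that \eqref{eq:new} is necessary and sufficient for the existence of a stationary distribution for \emph{every} GI/GI input with finite means, with the single exception $\sigma=S\tau$ a.s.\ (Theorem \ref{thm:GI}). The same exception occurs for FCFS queues. Above the threshold the splitting becomes exact after a finite time, and we compute the growth rate. At the threshold we show that there is no stationary regime, even if the variances are infinite. For stationary ergodic input, the left-hand side of \eqref{eq:new} is replaced by a subadditive constant (Theorem \ref{thm:erg}); in that setting we do not treat the case of equality.

Several of our tools are borrowed. The comparison of loss systems through their admission epochs goes back to Sonderman \cite{Sond}. Solutions on finite extensions of the probability space are built as in \cite{Lisek,Flipo,Neveu,MoyalBack}, and uniqueness comes from renovating events \cite{BF}. The critical case uses drift estimates in the spirit of Lamperti \cite{Lamp}.

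\medskip

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:model} describes the model and states the two theorems. Section \ref{sec:aux} gives a pathwise decomposition of the system and the estimates we need on its two parts. In Section \ref{sec:proofs} the theorems are deduced from Propositions \ref{prop:bound}--\ref{prop:crit}.

\section{Preliminary}\label{sec:prelim}

\subsection{Main notation}
We write $\iv{j}{n}$ for the set of integers from $j$ to $n$, and $\wedge,\vee$ for minimum and maximum. For $u\in\R^k$, $\overline u$ is its nondecreasing rearrangement, $u^+$ its coordinatewise positive part, $|u|$ the sum of its coordinates and $u[j]=(u(1),\dots,u(j))$. The basis vectors are $\mathbf e_i$, and $\mathbf 1=(1,\dots,1)$. The set $E_k$ of nondecreasing vectors of $\R_+^k$ carries the coordinatewise order $\prec$.

\subsection{Ergodic framework}
Let $\theta$ be an invertible, measure-preserving and ergodic transformation of $(\Omega,\cF,\P)$. Let $\sigma\ge0$ and $\tau>0$ be integrable, and put $m=\E[\sigma]$. For $n\in\Z$, customer $C_n$ brings the work $\sigma_n=\sigma\circ\theta^n$ and arrives at time $T_n$, where $T_0=0$ and $T_{n+1}-T_n=\tau_n=\tau\circ\theta^n$. Let $\cF_n$ be the $\sigma$-field generated by $(\sigma_k,\tau_k)_{k<n}$. The input is \emph{GI/GI} when $(\sigma_n)$ and $(\tau_n)$ are two independent i.i.d.\ sequences.

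By Birkhoff's theorem, a.s.\ $T_n/n\to\E[\tau]$ and $\sigma_n+\tau_n=o(|n|)$ as $|n|\to\infty$. In particular the variables
\begin{equation}\label{eq:Z}
Z_i=\sup_{k\ge i}\,[\sigma_{-k}+T_{-k}]^+,\quad i\ge1,\qquad\text{and}\qquad \zeta_n=Z_1\circ\theta^n
\end{equation}
are finite. They satisfy $\zeta_{n+1}=[\zeta_n\vee\sigma_n-\tau_n]^+$.

We use two results on subadditive families. Let $a_{j,n}=a_{0,n-j}\circ\theta^j$, $j\le n$, be nonnegative and integrable, with $a_{j,j}=0$ and $a_{j,n}\le a_{j,k}+a_{k,n}$. Kingman's theorem \cite{Kingman}, applied to $\theta$ and $\theta^{-1}$, shows that $a_{0,n}/n$ and $a_{-n,0}/n$ converge a.s.\ to the same constant $\gamma$. By Karlsson and Margulis \cite[Proposition 4.2]{KM}, for each $\varepsilon>0$ there are a.s.\ an integer $k_0$ and infinitely many $n$ such that
\begin{equation}\label{eq:KM}
a_{0,n}-a_{k,n}\ge(\gamma-\varepsilon)k\qquad\text{for all }k\in\iv{k_0}{n}.
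\end{equation}

\section{The J$_{p+1}$SW system}\label{sec:model}

Throughout, $p\in\iv{1}{S-1}$ and $q=S-p$.

\subsection{The service profile}
The \emph{service profile} $W_n\in E_S$ lists the workloads found by $C_n$ in nondecreasing order. In any dimension, the JSW map is
\[G(u;\sigma,\tau)=\overline{[u+\sigma\mathbf e_1-\tau\mathbf 1]^+}.\]
It is nondecreasing in $u$ and in $\sigma$. Under J$_{p+1}$SW we have $W_{n+1}=G^p(W_n;\sigma_n,\tau_n)$, where
\[
G^p(w;\sigma,\tau)=\begin{cases}
G(w;\sigma,\tau)&\text{if }w(1)=0,\\[2pt]
\overline{[w+\sigma\mathbf e_{p+1}-\tau\mathbf 1]^+}&\text{if }w(1)>0.
\end{cases}
\]
The trajectory with $W_0=w$ is denoted by $(W_n^w)$. A \emph{solution} is an $E_S$-valued random variable $W$ on $\Omega$ such that
\begin{equation}\label{eq:stat}
W\circ\theta=G^p(W;\sigma,\tau)\quad\text{a.s.}
\end{equation}
A \emph{weak solution} is a stationary sequence $(W_n,\sigma_n,\tau_n)_{n\in\Z}$, on any probability space, which obeys the recursion and whose input has the given law. We do not require $W_n$ to be independent of the future input, so every solution yields a weak solution.

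For GI/GI input, $(W^w_n)$ is a Markov chain. Lemma \ref{lem:adapt} will show that a weak solution then exists if and only if this chain has an invariant probability.

\subsection{The associated loss system}
The profile $U_n\in E_p$ of the loss system with $p$ servers is driven by
\[H^p(u;\sigma,\tau)=\overline{[u+\sigma\ind{u(1)=0}\mathbf e_1-\tau\mathbf 1]^+}.\]
Customer $C_n$ is lost when $U_n(1)>0$. For the trajectory with $U_j=u$, define the lost work and its worst-case value by
\[
\Lambda_{j,n}(u)=\sum_{k=j}^{n-1}\sigma_k\ind{U_k(1)>0},\qquad
\Lambda^*_{j,n}=\max\{\Lambda_{j,n}(u):u(p)\le\zeta_j\}.
\]
Lemma \ref{lem:loss} shows that the constant
\[\gamma=\lim_{n\to\infty}\Lambda^*_{0,n}/n\quad\text{a.s.}\]
is well defined. For GI/GI input, Lemma \ref{lem:lossGI} shows that the proportion of lost customers converges a.s.\ to a constant $\Pl$, the same for all initial profiles, and that $\gamma=m\Pl$. In particular $\Pl=\P[U(1)>0]$ for every stationary profile $U$ of the loss system, so our definition extends that of \cite{Moyal}.

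\subsection{Main results}
We consider two properties.
\begin{itemize}
\item[(B)] There is a finite random variable $V$ such that a.s., for every $w\in E_S$, we have $W_n^w(S)\le V\circ\theta^n$ for all large $n$.
\item[(C)] Equation \eqref{eq:stat} has an $\cF_0$-measurable solution $W$, every weak solution is this same function of its input, and a.s., for every $w\in E_S$, we have $W^w_n=W\circ\theta^n$ for all large $n$.
\end{itemize}
We say that a trajectory \emph{splits} from index $j$ on if $W_n(p+1)\ge\sigma_n+\tau_n$ for all $n\ge j$. By Lemma \ref{lem:split}, its first $p$ coordinates then form a loss system, and the other $q$ form a JSW system which receives exactly the lost customers and never idles.

\begin{theorem}\label{thm:GI}
Let the input be GI/GI, and put $\delta=(S-p)\E[\tau]-\Pl\E[\sigma]$.
\begin{itemize}
\item[(i)] If $\delta>0$, then a weak solution exists and (B) holds. If in addition $\P[\sigma\le p\tau]>0$, then (C) holds.
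\item[(ii)] If $\delta=0$, there is no weak solution, unless $\sigma=S\tau$ a.s. When $\sigma=S\tau$ a.s., both variables are constant, $\delta=0$, and $(0,\tau,\dots,(S-1)\tau)$ is a solution.
\item[(iii)] If $\delta<0$, there is no weak solution. Almost surely, for every $w$, the trajectory $(W^w_n)$ splits from some index on, and
\[
\lim_{n\to\infty}\frac{W^w_n(i)}n=\begin{cases}0&\text{if }i\le p,\\ |\delta|/(S-p)&\text{if }i>p.\end{cases}
\]
\end{itemize}
\end{theorem}

For GI/GI input, the condition $\P[\sigma\le p\tau]>0$ holds if $\tau$ has unbounded support. It also holds if $\P[Z_p=0]>0$, because $Z_p=0$ forces $\sigma_{-p}\le p\max(\tau_{-p},\dots,\tau_{-1})$. Moreover $\Pl\le\P[Z_p>0]$ by Lemma \ref{lem:lossGI}. Hence the following corollary contains \cite[Theorem 1]{Moyal} and proves the conjecture made there.

\begin{corollary}
For GI/GI input with $\P[\sigma\le p\tau]>0$, equation \eqref{eq:stat} has a solution if and only if \eqref{eq:new} holds. The solution is then unique.
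\end{corollary}

For Poisson arrivals, $\Pl$ is given by Erlang's formula whatever the service law \cite{Sev}. With $\rho=\E[\sigma]/\E[\tau]$, the criterion becomes
\[\frac{\rho^{p+1}/p!}{\sum_{k=0}^p\rho^k/k!}<S-p .\]
To compare this with \eqref{eq:old}, take exponential services and $p=S-1$. Then $\P[Z_p>0]\ge(\rho/(1+\rho))^p$, so \eqref{eq:old} requires $\rho\log\rho<S$. The exact criterion holds at $\rho=cS$ for any fixed $c<1$ and all large $S$.

Some extra condition is needed for uniqueness. If $S=2$, $p=1$, $\tau=1$ and $\sigma=7/4$, then $\delta=1/8$. The recursion has both the fixed point $(0,3/4)$ and the cycle $(1/2,3/4)\leftrightarrow(0,3/2)$.

\medskip

For general input, the existence of solutions will use the following hypothesis:
\begin{equation}\label{eq:L}
\text{for some constants }0\le s<St,\qquad \P[\sigma\le s,\ \tau\ge t\mid\cF_0]>0\quad\text{a.s.}
\end{equation}

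\begin{theorem}\label{thm:erg}
Let the input be stationary and ergodic.
\begin{itemize}
\item[(i)] If $\gamma<(S-p)\E[\tau]$, then (B) holds. If \eqref{eq:L} also holds, a weak solution exists. If \eqref{eq:L} holds with $s\le pt$, then (C) holds.
\item[(ii)] If $\gamma>(S-p)\E[\tau]$, then for almost every $\omega$ there is a profile $w$, depending on $\omega$, such that $\liminf_n W_n^w(p+1)/n>0$. In particular (B) fails.
\end{itemize}
\end{theorem}

\section{Auxiliary recursions}\label{sec:aux}

\subsection{Front and back}
Given a trajectory $(W_n)$, call $F_n=W_n[p]$ its \emph{front} and $Q_n=(W_n(p+1),\dots,W_n(S))$ its \emph{back}. For $d\ge0$ put
\[
b_n=W_n(p+1),\qquad M_n=W_n(S),\qquad R_n=|Q_n|,\qquad R_n^d=\sum_{i=1}^q Q_n(i)\wedge(b_n+d),
\]
and let $\hat\sigma_n=\sigma_n-(\sigma_n\wedge b_n)\ind{F_n(1)=0}$. The front is always a loss system with truncated service times, and the back is a JSW system which receives the rest of the work.

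\begin{lemma}\label{lem:split}
For every trajectory,
\begin{equation}\label{eq:split}
F_{n+1}=H^p(F_n;\sigma_n\wedge b_n,\tau_n),\qquad Q_{n+1}=G(Q_n;\hat\sigma_n,\tau_n).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $b_{n+1}\le b_n+\sigma_n$, $R_{n+1}\le R_n+\sigma_n$, and
\[M_{n+1}\le[M_n\vee(b_n+\sigma_n)-\tau_n]^+,\qquad M_{n+1}-b_{n+1}\le(M_n-b_n)\vee\sigma_n;\]
\item[(ii)] $qb_n\le R^d_n\le q(b_n+d)$ and $R^d_{n+1}\ge R^d_n+\hat\sigma_n\wedge d-q\tau_n$;
\item[(iii)] $b_n\ge b_0+\frac1q\sum_{k=0}^{n-1}\hat\sigma_k-T_n-\max_{0\le k\le n}\sigma_k$ for $n\ge0$;
\item[(iv)] if $b_k\ge\sigma_k+\tau_k$ for all $k\in\iv{j}{n-1}$, then $F_j,\dots,F_n$ is a trajectory of the loss system, $\sum_{k=j}^{n-1}\hat\sigma_k=\Lambda_{j,n}(F_j)$, and
\[R_n=R_j+\Lambda_{j,n}(F_j)-q(T_n-T_j).\]
\end{itemize}
\end{lemma}

\begin{proof}
If $F_n(1)>0$, then \eqref{eq:split} is the definition of $G^p$. If $F_n(1)=0$, the workloads just after the arrival can be grouped as
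\[\{\sigma_n\wedge b_n,W_n(2),\dots,W_n(p)\}\quad\text{and}\quad\{\sigma_n\vee b_n,W_n(p+2),\dots,W_n(S)\}.\]
Those in the first group are at most $b_n$, and those in the second are at least $b_n$. Since $\sigma_n\vee b_n=b_n+\hat\sigma_n$, this gives \eqref{eq:split}. Assertions (i) and (iv) follow directly, and the first part of (ii) is clear.

For the second part of (ii), let $\phi(v)=(v(i)\wedge(v(1)+d))_{i\le q}$. This is a nondecreasing map of $E_q$, and $R^d_n=|\phi(Q_n)|$. The vector $v'=G(\phi(Q_n);\hat\sigma_n\wedge d,\tau_n)$ satisfies $v'\prec Q_{n+1}$ and $v'(q)-v'(1)\le d$. Hence $v'=\phi(v')\prec\phi(Q_{n+1})$, and
\[R^d_{n+1}\ge|v'|\ge R^d_n+\hat\sigma_n\wedge d-q\tau_n.\]
Summing (ii) with $d=\max_{0\le k\le n}\sigma_k$ gives (iii).
\end{proof}

\begin{lemma}\label{lem:escape}
For $u\in E_p$, let
\[\Xi(u)=\sup_{n\ge0}\Big(T_{n+1}+2\max_{0\le k\le n}\sigma_k-\frac{\Lambda_{0,n}(u)}q\Big).\]
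If $b_0\ge\Xi(F_0)$, the trajectory splits from index $0$ on.
\end{lemma}

\begin{proof}
Suppose that $b_k\ge\sigma_k+\tau_k$ for $0\le k<n$. Lemma \ref{lem:split}(iii) and (iv) give
\[b_n\ge b_0+\Lambda_{0,n}(F_0)/q-T_n-\max_{0\le k\le n}\sigma_k\ge\sigma_n+\tau_n.\]
The result follows by induction.
\end{proof}

\subsection{The loss system}
By \eqref{eq:split}, $F_{n+1}(p)\le[F_n(p)\vee\sigma_n-\tau_n]^+$. Comparison with the recursion for $\zeta_n$ gives
\begin{equation}\label{eq:front}
F_n(p)\le\zeta_n\vee\big(F_j(p)-(T_n-T_j)\big),\qquad n\ge j.
\end{equation}
Thus $F_n(p)\le\zeta_n$ for all large $n$, and this inequality persists once it holds. The same is true with $U_n$ in place of $F_n$.

\begin{lemma}\label{lem:loss}
Almost surely, for every $j$ and $x$, the initial profiles $U_j=u$ with $u(p)\le x$ produce only finitely many different sets of lost customers. The variables $\Lambda^*_{j,n}$ are $\cF_n$-measurable and subadditive, and $\Lambda^*_{0,n}/n$ and $\Lambda^*_{-n,0}/n$ converge a.s.\ to the same constant $\gamma$.
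\end{lemma}

\begin{proof}
The set of lost customers depends on $u$ only through the $p$ indices $\min\{k\ge j:T_k-T_j\ge u(i)\}$. These take finitely many values when $u(p)\le x$. They are also realized by some rational vector $u'\prec u$, so the maximum defining $\Lambda^*_{j,n}$ can be taken over rational vectors. This proves measurability. Subadditivity follows from \eqref{eq:front}. Since $0\le\Lambda^*_{0,n}\le\sum_{k=0}^{n-1}\sigma_k$, Kingman's theorem applies.
\end{proof}

\begin{lemma}\label{lem:lossGI}
Let the input be GI/GI. There is a constant $\Pl\le\P[Z_p>0]$ with the following properties.
\begin{itemize}
\item[(i)] Almost surely, uniformly over bounded sets of initial profiles $u$, the proportion of lost customers among $C_0,\dots,C_{n-1}$ tends to $\Pl$, and $\Lambda_{0,n}(u)/n\to m\Pl$. In particular $\gamma=m\Pl$.
\item[(ii)] There are a constant $c_0$ and a Borel function $h$ on $E_p$ such that, for all $u$,
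\[0\le h(u)\le c_0(1+u(p)),\qquad \E[h(H^p(u;\sigma,\tau))]-h(u)\ge\Pl-\ind{u(1)>0}.\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $a_n(u)$ be the mean number of admitted customers among $C_0,\dots,C_{n-1}$ when $U_0=u$. We first show, in the manner of \cite{Sond}, that $a_n$ is nonincreasing in $u$.

Whether a customer is admitted is determined before its service time is seen. So the service times $\sigma'_1,\sigma'_2,\dots$ of the successive admitted customers are i.i.d.\ with the law of $\sigma$, and independent of the arrivals. We may use the same sequence $(\sigma'_k)$ for all $u$. Let $n_k$ be the index of the $k$-th admitted customer, and $r_k\in E_p$ the vector of release times of the servers just after this admission. With $n_0=-1$ and $r_0=u$,
\[
n_{k+1}=\min\{n>n_k:T_n\ge r_k(1)\},\qquad
r_{k+1}=\overline{(T_{n_{k+1}}+\sigma'_{k+1},r_k(2),\dots,r_k(p))}.
\]
This recursion is nondecreasing in $(n_k,r_k)$, which proves the claim.

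Let $\nu(x)$ be the mean of $\min\{n\ge0:T_n\ge x\}$. By renewal theory, $\nu(x)\le c_0(1+x)$ for some $c_0$. Started from $x\mathbf 1$, the system loses all customers before this stopping index and then restarts empty. Therefore
\begin{equation}\label{eq:an}
a_n(\mathbf 0)-\nu(u(p))\le a_n(u(p)\mathbf 1)\le a_n(u)\le a_n(\mathbf 0).
\end{equation}
By the Markov property, $a_n(\mathbf 0)$ is then subadditive. Let $\alpha=\lim a_n(\mathbf 0)/n$ and $\Pl=1-\alpha$.

\smallskip
(i) Fix $u$ and a block length $k$. Given $\cF_{jk}$, the mean number of admissions in $\iv{jk}{(j+1)k-1}$ is $a_k(U_{jk})$. By \eqref{eq:front} and \eqref{eq:an}, for large $j$ it lies between $a_k(\mathbf 0)-k\wedge\nu(\zeta_{jk})$ and $a_k(\mathbf 0)$. Apply the strong law for bounded martingale differences, and Birkhoff's theorem to the ergodic sequence $(\zeta_{jk})_j$. All limit points of the proportion of admitted customers then lie a.s.\ in
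\[\Big[\frac{a_k(\mathbf 0)-\E[k\wedge\nu(\zeta_0)]}k,\ \frac{a_k(\mathbf 0)}k\Big].\]
Both ends tend to $\alpha$ as $k\to\infty$. The service times of the successive lost customers are also i.i.d.\ with the law of $\sigma$, so $\Lambda_{0,n}(u)/n\to m\Pl$. These limits hold a.s.\ for all rational $u$ at once. The proof of Lemma \ref{lem:loss} then gives uniformity on bounded sets.

If the system starts empty and $C_n$ is lost, then $p$ earlier customers are in service. One of them has index at most $n-p$, so $Z_p\circ\theta^n>0$. Hence $\Pl\le\P[Z_p>0]$.

\smallskip
(ii) For $\beta\in(0,1)$, let $v_\beta(u)=(1-\beta)\sum_{n\ge1}\beta^{n-1}a_n(u)$ be the discounted mean number of admissions, and let $h_\beta=v_\beta(\mathbf 0)-v_\beta$. By \eqref{eq:an}, $0\le h_\beta(u)\le\nu(u(p))$. The Markov property gives
\[h_\beta(u)=\beta\,\E[h_\beta(H^p(u;\sigma,\tau))]-\ind{u(1)=0}+(1-\beta)v_\beta(\mathbf 0).\]
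The last term tends to $\alpha$ as $\beta\uparrow1$. Put $h=\limsup_k h_{1-1/k}$. Fatou's lemma, with the integrable majorant $c_0(1+u(p)+\sigma)$, gives the stated inequality.
\end{proof}

\begin{lemma}\label{lem:delta}
Let the input be GI/GI. If $\delta>0$, then $m<S\E[\tau]$. If $\sigma\le S\tau$ a.s., then $\delta\ge0$, with equality if and only if $\sigma=S\tau$ a.s.
\end{lemma}

\begin{proof}
Start the loss system empty. The work admitted before index $n$ is at most $pT_n+p\max_{0\le k<n}\sigma_k$. Hence $m(1-\Pl)\le p\E[\tau]$, that is, $\delta\le S\E[\tau]-m$.

Suppose that $\sigma\le S\tau$ a.s. By independence, $\operatorname{ess\,sup}\sigma\le S\operatorname{ess\,inf}\tau$. So if $C_k$ is lost, the $p$ customers in service have indices in $\iv{k-S+1}{k-1}$, and the window $\iv{k-S+1}{k}$ contains at most $q$ lost customers. Working from right to left, we can cover the lost customers of $\iv{0}{n-1}$ by at most $n/S+1$ disjoint such windows. Thus $\Pl\le q/S$, and
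\[\frac qS\,(S\E[\tau]-m)\le\delta\le S\E[\tau]-m.\qedhere\]
\end{proof}

\subsection{Runs of light and heavy customers}
Given $0\le s<St$, call $C_n$ \emph{light} if $\sigma_n\le s$ and $\tau_n\ge t$. The next lemma takes the place of the assumption that $\tau$ is unbounded.

\begin{lemma}\label{lem:light}
For every $v\ge0$ there is an integer $N$ with the following property. For any fixed input in which $C_0,\dots,C_{N-1}$ are light, the set $\{W^w_N:w(S)\le v\}$ is finite. If $s\le pt$, then $N$ can be chosen so that this set is a singleton.
\end{lemma}

\begin{proof}
Rescale time so that $t=1$ and $s<S$. Follow the individual servers, breaking ties in any way. We show that, for $N$ large enough, each server is empty at one of the epochs $T_0,\dots,T_N$.

Suppose that some tagged server is busy at all these epochs. To each of the other $S-1$ servers we attach an integer $y_i$, at least equal to its workload, so that the $y_i$ are distinct modulo $S$. Initially this can be done with $\sum y_i\le S(v+S)$. At each arrival we update the labels as follows.
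\begin{itemize}
\item If the customer joins the tagged server, nothing changes.
\item If it joins another busy server $i$, add $S$ to $y_i$.
\item If it joins an idle server $i$, first replace $y_j$ by $y_j+y_i$ if some other label $y_j$ is a multiple of $S$. Then set $y_i=S$.
\end{itemize}
The labels remain distinct modulo $S$ and still dominate the workloads. They are now all at least $1$. Indeed, in the first two cases all servers are busy, and in the third case $y_i=S$ is the only label divisible by $S$. We may therefore subtract $1$ from every label before the next arrival.

The sum of the labels increases by at most $S$ in the last two cases. So if the tagged server receives $N'$ of the $N$ customers,
\[0\le S(v+S)+S(N-N')-(S-1)N,\qquad\text{that is,}\qquad N'\le N/S+v+S.\]
Its workload at $T_N$ is then at most $v+s(N/S+v+S)-N$. This is negative for large $N$, a contradiction.

Consider now the last epoch $T_r$ at which a given server is empty. Its workload at $T_N$ equals $\sum_{k\in I}\sigma_k-(T_N-T_r)$ for some $I\subset\iv{r}{N-1}$. There are finitely many such numbers, which proves the first assertion.

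Suppose that $s\le p$. By \eqref{eq:split},
\[F_{n+1}(p)\le(F_n(p)-1)\vee(p-1),\qquad F_{n+1}(i)\le[F_n(i+1)-1]^+\quad(i<p).\]
Hence $F_n(1)=0$ for $n_1\le n\le N$, where $n_1=\lceil v\rceil+p$, and these customers do not wait. Also $M_{n_1}\le v+n_1s$. If $N\ge n_1+v+n_1s$, the work found by $C_{n_1}$ has left by time $T_N$. The nonzero coordinates of $W_N$ are then the positive numbers among $\sigma_k-(T_N-T_k)$, $k\in\iv{n_1}{N-1}$. They do not depend on $w$.
\end{proof}

If $\P[\sigma>S\tau]>0$, we fix constants with $St_1<s_1\le s_2$ and $\P[s_1\le\sigma\le s_2,\ \tau\le t_1]>0$. We call $C_n$ \emph{heavy} if $s_1\le\sigma_n\le s_2$ and $\tau_n\le t_1$.

\begin{lemma}\label{lem:heavy}
Suppose that $C_0,\dots,C_{N-1}$ are heavy, where $N\ge1$.
\begin{itemize}
\item[(i)] If $x\ge s_2\vee F_0(p)$, then $F_N(p)\le x$ and $q(b_N+s_2)\ge N(s_1-St_1)-px$.
\item[(ii)] If $N\ge S$, then $W_n(1)>0$ for some $n\in\iv{0}{S}$.
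\end{itemize}
\end{lemma}

\begin{proof}
(i) The bound on $F_N(p)$ follows from \eqref{eq:split}. The work given to the front is $\sum_{k<N}(\sigma_k-\hat\sigma_k)\le pT_N+|F_N|\le pT_N+px$. Lemma \ref{lem:split}(ii) with $d=s_2$ then gives
\[q(b_N+s_2)\ge\sum_{k=0}^{N-1}\hat\sigma_k-qT_N\ge Ns_1-ST_N-px.\]
(ii) If each of $C_0,\dots,C_{S-1}$ finds an idle server, all of them are still in service at time $T_S\le St_1<s_1$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Stationary ergodic input}

\begin{proposition}\label{prop:bound}
If $\gamma<q\E[\tau]$, then (B) holds for an $\cF_0$-measurable $V$. Moreover, a trajectory which is empty at index $j$ satisfies $M_n\le V\circ\theta^n$ for all $n\ge j$.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,1)$ with $\gamma<q(1-\eta)\E[\tau]$, and set
\[A_k=\sup_{j<k}\Big(2\sigma_j+(q+1)\tau_j+\Lambda^*_{j+1,k}-q(1-\eta)(T_k-T_j)\Big).\]
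This stationary sequence is nonnegative (take $j=k-1$), and it is finite by Lemma \ref{lem:loss}. It satisfies $A_{k+1}-A_k\le2\sigma_k+(q+1)\tau_k$. By Birkhoff's theorem, $A_k/k\to\E[A_1-A_0]\in[-\infty,\infty)$ as $|k|\to\infty$. The limit is $0$, because $A_k/k\to0$ in probability. Hence $Y_k=A_k+(q+2)\sigma_k+\tau_k$ is $o(|k|)$, and
\[V_k=\sup_{i<k}\,[Y_i-\eta(T_k-T_i)]^+\]
is finite, stationary and $\cF_k$-measurable. We take $V=V_0$.

Given a trajectory, call an index $j$ \emph{low} if $b_j<\sigma_j+\tau_j$. Let $j_0$ be a low index with $F_{j_0}(p)\le\zeta_{j_0}$. For $k\ge j_0$, put $V'_k=V_k\vee(M_{j_0}-\eta(T_k-T_{j_0}))$. Then
\begin{equation}\label{eq:V}
V'_{k+1}=[V'_k\vee Y_k-\eta\tau_k]^+ .
\end{equation}
We prove by induction that $M_k\le V'_k$ for all $k\ge j_0$. This is clear for $k=j_0$. Assume it up to index $k$. By Lemma \ref{lem:split}(i) and \eqref{eq:V}, it is enough to show that
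\begin{equation}\label{eq:goal}
b_k+\sigma_k\le V'_k\vee Y_k .
\end{equation}
If $k$ is low, then $b_k+\sigma_k\le2\sigma_k+\tau_k\le Y_k$. Otherwise, let $j$ be the last low index in $\iv{j_0}{k-1}$. We have $R_{j+1}\le(q-1)M_j+2\sigma_j+\tau_j$ and $F_{j+1}(p)\le\zeta_{j+1}$. Lemma \ref{lem:split}(iv) gives
\begin{align*}
qb_k\le R_k&\le(q-1)M_j+2\sigma_j+\tau_j+\Lambda^*_{j+1,k}-q(T_k-T_{j+1})\\
&\le(q-1)V'_j+A_k-q\eta(T_k-T_j)\\
&\le(q-1)V'_k+A_k .
\end{align*}
The last step uses $V'_j\le V'_k+\eta(T_k-T_j)$, which follows from \eqref{eq:V}. Thus $q(b_k+\sigma_k)\le(q-1)V'_k+Y_k$, and \eqref{eq:goal} holds.

If the system is empty at index $j$, we may take $j_0=j$, and then $V'=V$. For an arbitrary initial profile, choose $n_0$ with $F_{n_0}(p)\le\zeta_{n_0}$. Some $j_0\ge n_0$ is low, since otherwise
\[0\le R_n\le R_{n_0}+\Lambda^*_{n_0,n}-q(T_n-T_{n_0})\longrightarrow-\infty.\]
As $V'_k=V_k$ for large $k$, (B) follows.
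\end{proof}

Since $G^p$ is discontinuous, the usual compactness argument does not turn this bound into a stationary regime. We use Lemma \ref{lem:light} instead.

\begin{proposition}\label{prop:exist}
If $\gamma<q\E[\tau]$ and \eqref{eq:L} holds, then a weak solution exists on $\Omega\times\iv{1}{r}$ for some integer $r$. If moreover $s\le pt$, then (C) holds.
\end{proposition}

\begin{proof}
Choose $v$ with $\P[V\le v]>0$, and take $N$ from Lemma \ref{lem:light}. Applying \eqref{eq:L} $N$ times shows that
\[\mathcal A=\{V\le v\}\cap\{C_0,\dots,C_{N-1}\text{ are light}\}\]
has positive probability. So a.s.\ $\theta^k\omega\in\mathcal A$ for infinitely many positive and infinitely many negative $k$.

Let $W_{j,n}$ be the profile at index $n$ of the system started empty at index $j$. Take $k\le n-N$ with $\theta^k\omega\in\mathcal A$. By Proposition \ref{prop:bound}, $W_{j,k}(S)\le v$ for all $j\le k$. By Lemma \ref{lem:light}, $W_{j,n}$ therefore takes finitely many values as $j$ varies.

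Let $\mathcal K_n=\mathcal K_0\circ\theta^n$ be the set of values taken for infinitely many $j$. It is finite and nonempty. By the pigeonhole principle, $G^p(\cdot\,;\sigma,\tau)$ maps $\mathcal K_0$ onto $\mathcal K_1$. The cardinality of $\mathcal K_n$ is thus stationary and nonincreasing, so by ergodicity it equals a constant $r$. The map from $\mathcal K_0$ to $\mathcal K_1$ is then a bijection.

List $\mathcal K_0(\omega)$ in lexicographic order as $W(\omega,1),\dots,W(\omega,r)$. The bijection becomes a permutation $\psi_\omega$ of $\iv{1}{r}$. The invertible map $\tilde\theta(\omega,i)=(\theta\omega,\psi_\omega(i))$ preserves the product of $\P$ and the uniform law, and $W\circ\tilde\theta=G^p(W;\sigma,\tau)$. This gives a weak solution.

If $s\le pt$, the second assertion of Lemma \ref{lem:light} gives $r=1$. Then $W$ is an $\cF_0$-measurable solution with $W(S)\le V$. Given $w$, by (B) there is $k\ge0$ with $\theta^k\omega\in\mathcal A$ and $W^w_k(S)\le v$. It follows that $W^w_n=W\circ\theta^n$ for $n\ge k+N$.

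This coupling holds for all $w$ at once, for almost every input sequence. Hence any weak solution eventually agrees with the solution just constructed from its input. By stationarity they agree at every index.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erg}]
Assertion (i) follows from Propositions \ref{prop:bound} and \ref{prop:exist}.

For (ii), choose $\varepsilon>0$ with $\gamma-\varepsilon>q\E[\tau]$, and apply \eqref{eq:KM} to $\Lambda^*$. For each $n$ provided by \eqref{eq:KM}, let $u_n$ attain $\Lambda^*_{0,n}$. By \eqref{eq:front},
\[\Lambda_{0,k}(u_n)\ge\Lambda^*_{0,n}-\Lambda^*_{k,n}\ge(\gamma-\varepsilon)k,\qquad k\in\iv{k_0}{n}.\]
By Lemma \ref{lem:loss}, infinitely many of the $u_n$ produce the same lost customers. So some $u$ satisfies $\Lambda_{0,k}(u)\ge(\gamma-\varepsilon)k$ for all $k\ge k_0$, and $\Xi(u)<\infty$.

Take $w=(u,y,\dots,y)$ with $y\ge u(p)\vee\Xi(u)$. Lemma \ref{lem:escape} and Lemma \ref{lem:split}(iii), (iv) give $\liminf b_n/n\ge(\gamma-\varepsilon)/q-\E[\tau]>0$. This rules out (B), since $\liminf V\circ\theta^n<\infty$ a.s.\ for any finite $V$.
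\end{proof}

\subsection{GI/GI input above the threshold}

\begin{proposition}\label{prop:over}
For GI/GI input with $\delta<0$, the conclusions of Theorem \ref{thm:GI}(iii) hold.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:delta}, $\P[\sigma>S\tau]>0$, so heavy customers are defined. Choose $x\ge s_2$ with $\P[\zeta_0\le x]>0$. By Lemma \ref{lem:lossGI}(i), $\Xi^*=\sup\{\Xi(u):u(p)\le x\}$ is a.s.\ finite. Choose $y$ with $\P[\Xi^*\le y]>0$, and then $N$ with $N(s_1-St_1)-px\ge q(y+s_2)$. The event
\[\mathcal B=\{\zeta_0\le x\}\cap\{C_0,\dots,C_{N-1}\text{ are heavy}\}\cap\{\Xi^*\circ\theta^N\le y\}\]
is the intersection of three independent events of positive probability. So a.s.\ $\theta^k\omega\in\mathcal B$ for arbitrarily large $k$.

Given $w$, take such a $k$ with $T_k\ge w(p)$. Then $F_k(p)\le x$ by \eqref{eq:front}. Lemma \ref{lem:heavy} gives $F_{k+N}(p)\le x$ and $b_{k+N}\ge y$. By Lemma \ref{lem:escape}, the trajectory splits from index $k+N$ on.

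Lemmas \ref{lem:split}(iv) and \ref{lem:lossGI}(i) now give $R_n/n\to|\delta|$. Both $F_n(p)$ and $M_n-b_n$ are at most $w(S)\vee\max_{0\le i<n}\sigma_i=o(n)$. This yields the stated limits. They hold for all $w$ at once, which excludes any weak solution.
\end{proof}

\subsection{GI/GI input at the threshold}
We first show that weak solutions which anticipate the input need no separate treatment.

\begin{lemma}\label{lem:adapt}
For GI/GI input, a weak solution exists if and only if the Markov chain $(W^w_n)$ has an invariant probability.
\end{lemma}

\begin{proof}
An invariant probability gives a weak solution by Kolmogorov's extension theorem. Conversely, let $(W_n,\xi_n)$ be a weak solution, where $\xi_n=(\sigma_n,\tau_n)$. It suffices to show that $W_0$ is independent of $\xi_0$. Let $f$ be $1$-Lipschitz for the supremum norm and let $g$ be Borel, both bounded by $1$ in absolute value, with $\E[g(\xi_0)]=0$. We prove that $\E[f(W_0)g(\xi_0)]=0$.

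Fix $\lambda>0$. Choose $\eta>0$ so that, for large $n$, $\iv{0}{n-1}$ has at most $e^{\lambda^2n/4}$ subsets of size at most $\eta n$. Choose $\varepsilon\in(0,\lambda)$ with $\P[0<W_0(1)\le2\varepsilon]\le\lambda\eta$. Finally, choose a finite set $\mathcal N\subset E_S$ such that $W_0$ is within $\varepsilon$ of $\mathcal N$ with probability at least $1-\lambda$.

For deterministic $w\in\mathcal N$ and $I\subset\iv{0}{n-1}$, define $W'_0=w$ and
\[
W'_{k+1}=\overline{[W'_k+\sigma_k\mathbf e_{i_k}-\tau_k\mathbf 1]^+},\qquad
i_k=\begin{cases}p+1&\text{if }W'_k(1)>\varepsilon\text{ or }k\in I,\\1&\text{otherwise.}\end{cases}
\]
Since $W'_k$ is a function of $\xi_0,\dots,\xi_{k-1}$, the terms $f(W'_k)g(\xi_k)$ are martingale differences. By Azuma's inequality and a union bound, with probability tending to $1$,
\[\Big|\frac1n\sum_{k=0}^{n-1}f(W'_k)g(\xi_k)\Big|\le\lambda\]
for all $w\in\mathcal N$ and all $I$ of size at most $\eta n$.

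By Markov's inequality, with probability at least $1-2\lambda$ the set $I=\{k\in\iv{0}{n-1}:0<W_k(1)\le2\varepsilon\}$ has size at most $\eta n$ and some $w\in\mathcal N$ is within $\varepsilon$ of $W_0$. For this pair, $\|W'_k-W_k\|_\infty\le\varepsilon$ for all $k\le n$. Indeed, if this holds at index $k<n$, then $i_k=p+1$ exactly when $W_k(1)>0$, so the two vectors undergo the same $1$-Lipschitz map.

By stationarity, $\E[f(W_0)g(\xi_0)]$ is the mean of $\frac1n\sum_{k<n}f(W_k)g(\xi_k)$. Letting $n\to\infty$, its absolute value is at most $\lambda+\varepsilon+2\lambda\le4\lambda$. Since $\lambda$ is arbitrary, it is zero.
\end{proof}

\begin{proposition}\label{prop:crit}
For GI/GI input with $\delta=0$ and $\P[\sigma>S\tau]>0$, the chain $(W^w_n)$ has no invariant probability.
\end{proposition}

\begin{proof}
Write $\P_w$ and $\E_w$ for the chain started from $w$. Suppose that $\pi$ is an invariant probability. For a Borel set $K$, let $\iota_K=\inf\{n\ge1:W_n\in K\}$. Decomposing the stationary chain according to its last visit to $K$ gives Kac's inequality
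\begin{equation}\label{eq:Kac}
\int_K\pi(dw)\,\E_w\Big[\sum_{n=0}^{\iota_K-1}f(W_n)\Big]\le\int f\,d\pi,\qquad f\ge0.
\end{equation}
Take $h$ and $c_0$ from Lemma \ref{lem:lossGI}, and let $\kappa=q+2mc_0+1$. For $d\ge1$, put
\[\ell(d)=\E[\sigma\ind{\sigma>d}],\qquad \vartheta_d=\inf\{n\ge0:b_n<d\}.\]
We shall prove that, for all large $d$,
\begin{equation}\label{eq:infinite}
\E_w[\vartheta_d]=\infty\quad\text{whenever }w(p+1)\ge4\kappa d .
\end{equation}

This is enough. Take $d$ so large that $K=\{w:w(p+1)<d\}$ has $\pi(K)>0$. By Lemma \ref{lem:heavy}(i), the set $\{w:w(p+1)\ge4\kappa d\}$ is reached with positive probability from every state. Consider the last visit to $K$ before such a passage. By stationarity, the chain started from $\pi(\cdot\mid K)$ reaches this set before $\iota_K$ with positive probability. Then \eqref{eq:infinite} contradicts \eqref{eq:Kac} with $f=1$.

\medskip\noindent
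\emph{Step 1: an approximate submartingale.} For fixed $d\ge1$, let
\begin{align*}
X_n&=R^d_n+m\,h(F_n),\qquad e_n=\kappa\sigma_n\ind{\sigma_n>d},\\
D_n&=\sigma_n\ind{F_n(1)>0}-q\tau_n+m\big(h(H^p(F_n;\sigma_n,\tau_n))-h(F_n)\big).
\end{align*}
Since $F_n(p)\le b_n$, Lemmas \ref{lem:split}(ii) and \ref{lem:lossGI}(ii) give
\begin{equation}\label{eq:X}
b_n\le X_n\le\kappa(b_n+d),\qquad \E_w[D_n\mid\cF_n]\ge-\delta=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:incr}
X_{n+1}\ge X_n+D_n-e_n\qquad\text{on }\{b_n\ge d\}.
\end{equation}
If $\sigma_n\le d$, then $\sigma_n\wedge b_n=\sigma_n$ and $\hat\sigma_n\wedge d=\sigma_n\ind{F_n(1)>0}$, so \eqref{eq:incr} follows from Lemma \ref{lem:split}. If $\sigma_n>d$, we still have
\[R^d_{n+1}-R^d_n\ge\sigma_n\ind{F_n(1)>0}-q\tau_n-\sigma_n.\]
Moreover $F_{n+1}$ can differ from $H^p(F_n;\sigma_n,\tau_n)$ only if $\sigma_n>b_n\ge F_n(p)$. In that case $h(H^p(F_n;\sigma_n,\tau_n))\le c_0(1+\sigma_n)\le2c_0\sigma_n$, while $h(F_{n+1})\ge0$. This proves \eqref{eq:incr}.

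Thus $X_n+\kappa\ell(d)n$, stopped at $\vartheta_d$, is a submartingale. Let $\chi\le\vartheta_d$ be an integrable stopping time. The variables $X_{n\wedge\chi}$ are bounded by $\kappa(b_0+d+\sum_{k<\chi}\sigma_k)$, which is integrable by Wald's identity. Therefore
\begin{equation}\label{eq:stop}
\E_w[X_\chi]\ge w(p+1)-\kappa\ell(d)\E_w[\chi].
\end{equation}
If $\vartheta_d$ is integrable, take $\chi=\vartheta_d$ and use $X_{\vartheta_d}\le2\kappa d$. In all cases we obtain
\begin{equation}\label{eq:green}
\E_w[\vartheta_d]\ge\frac{w(p+1)}{2\kappa\ell(d)}\qquad\text{whenever }w(p+1)\ge4\kappa d,
\end{equation}
where the right-hand side is $\infty$ if $\ell(d)=0$. This proves \eqref{eq:infinite} when $\sigma$ is bounded. From now on $\sigma$ is unbounded, and in particular not constant.

\medskip\noindent
\emph{Step 2: the existence of $\pi$ forces $\sigma$ to have moments of all orders.} Choose $v$ so that $K=\{w:w(S)\le v\}$ has $\pi(K)>0$. Start the chain from $\pi(\cdot\mid K)$, give $\sigma_0$ a fixed value $y$, and let $n_y=\lfloor y/(4\E[\tau])\rfloor$. We claim that, with probability tending to $1$ as $y\to\infty$,
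\begin{equation}\label{eq:jump}
\iota_K>n_y\qquad\text{and}\qquad b_{n_y}\ge y/(8q).
\end{equation}
The server that receives $C_0$ has workload at least $y-T_n$ at each index $n\ge1$, and $T_{n_y}/y\to1/4$ a.s. This gives the first property, and also the second if $q=1$.

Let $q\ge2$. Let $(W'_n)_{n\ge1}$ be the J$_{p+1}$SW system with $S-1$ servers, started at index $1$ from the workloads of the other servers. It does not depend on $y$, and its parameter $\delta$ equals $-\E[\tau]$. By Proposition \ref{prop:over}, $W'_n(i)/n\to\E[\tau]/(q-1)$ for $i>p$. So a.s., for $y$ large,
\[W'_n(S-1)<y-T_n\qquad\text{for all }n\in\iv{1}{n_y}.\]
By induction, over this range the server of $C_0$ is strictly the most loaded and receives no further customer, and $W_n[S-1]=W'_n$. Hence $b_{n_y}/y\to1/(4(q-1))$, which proves the claim.

Let $c=32q\kappa$. Take $d>v$ so large that \eqref{eq:jump} has probability at least $1/2$ for all $y>cd$. On that event $b_{n_y}\ge4\kappa d$. By \eqref{eq:green}, the chain then stays in $\{w:w(p+1)\ge d\}$, which is disjoint from $K$, for a mean time at least $y/(16q\kappa\ell(d))$. Integrating over the values $y>cd$ of $\sigma_0$ and using \eqref{eq:Kac}, we get
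\[\pi\{w:w(p+1)\ge d\}\ge\frac{\pi(K)}{c}\,\frac{\ell(cd)}{\ell(d)}.\]
The left-hand side tends to $0$, so $\ell(cd)/\ell(d)\to0$. Since $\ell$ is nonincreasing,
\begin{equation}\label{eq:fast}
\ell(d)=o(d^{-a})\qquad\text{for every }a>0.
\end{equation}
In particular $\E[\sigma^2]<\infty$, and $d\ell(d)\le\ell_2(d):=\E[\sigma^2\ind{\sigma>d}]\to0$.

\medskip\noindent
\emph{Step 3: the time spent at scale $d$.} Let $4\kappa d\le w(p+1)<8\kappa d$, and let $\chi$ be the first $n$ with $b_n\notin[d,8\kappa d)$. We show that, for $d$ large,
\begin{equation}\label{eq:exit}
\E_w[\chi]\le Cd^2,
\end{equation}
where $C$ depends neither on $d$ nor on $w$. By \eqref{eq:X} and Lemma \ref{lem:split}(i),
\begin{equation}\label{eq:top}
X_n\le10\kappa^2d\quad\text{and}\quad X_{n+1}\le10\kappa^2d+e_n\qquad\text{for }n<\chi .
\end{equation}

Let $c_1=\frac12\E[(\sigma-m)^+]>0$. On $\{F_n(1)>0\}$, the variable $D_n-(\sigma_n-m)$ is a function of $(F_n,\tau_n)$ with nonnegative conditional mean. Jensen's inequality in the variable $\tau_n$ gives $\E_w[D_n^+\mid\cF_n]\ge2c_1$ on this event. For $d$ large we thus have $\E_w[(D_n-e_n)^+\mid\cF_n]\ge c_1$ there.

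For $x\ge0$ and real $z$, we have $((x+z)^+)^2\ge x^2+2xz+(z^+)^2$. Combining this with \eqref{eq:incr} and \eqref{eq:top} gives
\begin{equation}\label{eq:square}
\E_w[X_{n+1}^2-X_n^2\mid\cF_n]\ge c_1^2\ind{F_n(1)>0}-20\kappa^3\ell_2(d)\qquad\text{on }\{n<\chi\}.
\end{equation}

Let $\chi_N=\chi\wedge N$, and cut the indices into consecutive blocks of length $S+1$. At least $\chi_N/(S+1)$ blocks begin before $\chi_N$, and all of these except possibly the last lie in $\iv{0}{\chi_N-1}$. By Lemma \ref{lem:heavy}(ii), given the past, each block contains an index with $F_n(1)>0$ with probability at least $\P[C_0\text{ is heavy}]^S$. Hence, for a constant $c_2>0$,
\[\E_w\Big[\sum_{n<\chi_N}\ind{F_n(1)>0}\Big]\ge c_2\E_w[\chi_N]-1 .\]
Sum \eqref{eq:square} over $n<\chi_N$, and bound $X_{\chi_N}$ by \eqref{eq:top}. This gives
\[
\big(c_1^2c_2-20\kappa^3\ell_2(d)\big)\E_w[\chi_N]-c_1^2\le\E_w[X_{\chi_N}^2]\le200\kappa^4d^2+2\kappa^2\ell_2(d)\E_w[\chi_N].
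\]
Since $\ell_2(d)\to0$, letting $N\to\infty$ proves \eqref{eq:exit}.

\medskip\noindent
\emph{Step 4: climbing through the scales.} With $w$ and $\chi$ as in Step 3, \eqref{eq:X} and \eqref{eq:top} give
\[X_\chi\le2\kappa d+10\kappa^2d\,\ind{b_\chi\ge8\kappa d}+\sum_{n<\chi}e_n .\]
Take expectations and use \eqref{eq:stop}:
\[10\kappa^2d\,\P_w[b_\chi\ge8\kappa d]\ge2\kappa d-2\kappa\ell(d)\E_w[\chi].\]
By \eqref{eq:exit} and \eqref{eq:fast}, the right-hand side is at least $\kappa d$ for all large $d$. So from any $w$ with $w(p+1)\ge4\kappa d$, the sequence $(b_n)$ reaches $[8\kappa d,\infty)$ before $\vartheta_d$ with probability at least $1/(10\kappa)$.

Apply this at the scales $d,2d,\dots,2^{k-1}d$, and then apply \eqref{eq:green} at the scale $2^kd$. The strong Markov property yields
\[\E_w[\vartheta_d]\ge(10\kappa)^{-k}\,\frac{2^{k+1}d}{\ell(2^kd)}\qquad\text{for all }k\ge0 .\]
By \eqref{eq:fast}, the right-hand side tends to infinity with $k$. This proves \eqref{eq:infinite}.
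\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GI}]
(i) By Lemma \ref{lem:lossGI}, $\delta>0$ means that $\gamma<q\E[\tau]$. By Lemma \ref{lem:delta} and independence, \eqref{eq:L} holds with $s=\E[\sigma]$ and $t=\E[\tau]$. If $\P[\sigma\le p\tau]>0$, Fubini's theorem provides $t>0$ with $\P[\sigma\le pt]>0$ and $\P[\tau\ge t]>0$, so \eqref{eq:L} holds with $s=pt$. Theorem \ref{thm:erg}(i) gives both assertions.

(ii) Suppose that $\delta=0$ and that $\sigma=S\tau$ does not hold a.s. Then $\P[\sigma>S\tau]>0$ by Lemma \ref{lem:delta}, and Proposition \ref{prop:crit} and Lemma \ref{lem:adapt} exclude any weak solution. If $\sigma=S\tau$ a.s., both variables are constant by independence, $\delta=0$ by Lemma \ref{lem:delta}, and $G^p$ fixes $(0,\tau,\dots,(S-1)\tau)$.

(iii) This is Proposition \ref{prop:over}.
\end{proof}

\end{document}
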